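\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float,algorithm}
\usepackage[colorlinks]{hyperref}
\setlist{nosep,topsep=1ex}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ballot}{\textnormal{\textsc{Ballot}}}
\newcommand{\Elect}{\textnormal{\textsc{Elect}}}
\newcommand{\CS}{\textnormal{\textsc{CorrSamp}}}

\title{From Ballots to Policies:\\ A Short Proof of Sample-Efficient\\ Replicable Reinforcement Learning}
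\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is replicable if two runs on independent data, with a shared random seed, usually return the same output. Hopkins, Liu, Ye and Yoshida (2025) proved that a near-optimal policy for a low-horizon MDP with $S$ states and $A$ actions can be learned replicably from $\tilde O(S^2A)$ episodic samples. Their long proof first makes the two runs agree on how reachable each state is, and then keeps them in agreement through every step of backward induction.

We give a short, self-contained proof that needs neither step. Independent copies of a non-replicable $Q$-learner vote, at every state, for all the actions they cannot rule out. Every policy made of actions approved with probability at least $1/2$ is near-optimal, and one round of correlated sampling selects such a policy replicably. The argument also lowers the dependence on the horizon $H$ and the failure probability $\delta$ from $H^{11}\log^4(1/\delta)$ to $H^9\log^3(1/\delta)$.
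\end{abstract}

\tableofcontents

\section{Introduction}

An experimental finding earns trust when a second experiment reproduces it. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS22} made this a requirement on algorithms: given fresh data and the same random seed, a \emph{replicable} algorithm should return exactly the same answer.

The requirement is demanding in reinforcement learning (RL), where the agent gathers its own data and two runs may see different parts of the environment. With $S$ states, $A$ actions and a generative model, $\tilde O(S^2A^2)$ samples were shown to suffice in \cite{KVYZ23}, while the first algorithm that explores on its own used $\tilde O(S^7A^7)$ \cite{EHKS23}. Hopkins, Liu, Ye and Yoshida \cite{HLYY25} brought both bounds down to $\tilde O(S^2A)$. Much of their proof is spent on replicably sorting the states by how easy they are to reach, and on planning with the resulting partition. This prompts a question:
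\begin{center}
\fbox{\emph{Must two runs agree on which states matter before they can agree on a policy?}}
\end{center}
We show that they need not. Exploration and planning can both be left to an ordinary $Q$-learner, and replicability can be imposed once, at the end, by an election.

\subsection{Background}

A tabular Markov Decision Process (MDP) has a set $\states$ of $S$ states, a set $\actions$ of $A$ actions, and a horizon $H$. An \emph{episode} starts at a state $x_1$ drawn from a distribution $\p_0$. At each step $h\in[H]$ the agent picks an action $a_h$. It then observes one \emph{sample}, which consists of a random reward in $[0,1]$ with mean $\bar r_h(x_h,a_h)$ and a next state $x_{h+1}\sim\p_h(x_h,a_h)$. The law of the sample depends only on $(h,x_h,a_h)$. The agent knows none of these distributions.

A \emph{policy} $\pi$ consists of maps $\pi_h:\states\to\actions$ for $h\in[H]$. Its value $V(\pi)$ is its expected total reward in an episode, and it is \emph{$\eps$-optimal} if $V(\pi)\ge\max_{\pi'}V(\pi')-\eps$.

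\begin{definition}[Replicable PAC Policy Estimation \cite{KVYZ23,EHKS23,HLYY25}]
An algorithm is a $\rho$-replicable $(\eps,\delta)$-PAC policy estimator if, on every MDP,
\begin{enumerate}
\item it outputs an $\eps$-optimal policy with probability at least $1-\delta$, and
\item two runs that share their internal randomness, but interact with the MDP independently, output the same policy with probability at least $1-\rho$.
\end{enumerate}
Its sample complexity is the maximum number of samples it observes.
\end{definition}

Throughout, $\eps\in(0,H]$ and $\rho,\delta\in(0,1/2]$. We assume $A\ge2$, since otherwise there is only one policy. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,1/\eps$ and $1/\rho$.

\subsection{Our Results}

We reprove the main theorem of \cite{HLYY25} with a slightly better bound.

\begin{theorem}[Replicable Episodic RL (Informal Theorem~\ref{thm:formal})]\label{thm:main}
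In the episodic setting, $\rho$-replicable $(\eps,\delta)$-PAC policy estimation is possible with
\[
n=\tilde O\left(\frac{S^2AH^9\log^3(1/\delta)}{\rho^2\eps^2}\right)
\]
samples, in time $\mathrm{poly}(n)\cdot2^{SH}$.
\end{theorem}

The original statement \cite[Theorems 1.3 and 6.1]{HLYY25} has $H^{11}\log^4(1/\delta)$ in the numerator and a factor $\exp(O(SH))$ in the running time. Apart from the Bellman equations, our proof assumes only the textbook inequalities listed in Section~\ref{sec:prelims}.

\begin{remark}
Changing one parameter gives a polynomial-time algorithm that uses $SH$ times as many samples. This recovers the efficient $\tilde O(S^3A)$ variant \cite[Theorem A.5]{HLYY25} with no separate argument.
\end{remark}

\subsection{Our Techniques}

\paragraph{The Obstacle:} A rarely reached state yields few samples, so its actions can only be compared coarsely. This does little harm to the policy's value. However, the usual replicable selection rules need to be told an accuracy, and two runs see different visit counts. The tiers of \cite{HLYY25} serve to make the runs agree on an accuracy for each state.

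\paragraph{Approval Voting:} We never compute such an accuracy. A non-replicable learner explores for $\tilde O(SAH^7/\eps^2)$ episodes while keeping confidence intervals for the optimal $Q$-values. It then casts a \emph{ballot}, which approves at each step and state every action that the intervals never ruled out. The probability that an action is approved is a fixed number determined by the MDP. At every state, however rare, it is at least $3/4$ for an optimal action. So each state poses the same constant-accuracy problem: find an action approved with probability at least $1/2$. We solve all $SH$ problems replicably from $\tilde O(SH/\rho^2)$ ballots (Section~\ref{sec:voting}).

\paragraph{Popular Actions Make a Good Policy:} An action that survives valid confidence intervals is suboptimal by at most a constant times their radius. An action that survives half of the time is therefore suboptimal by at most a constant times the \emph{expected} radius. Because our learner always moves toward the greatest uncertainty, the expected radius is small on average along the trajectory of every policy (Section~\ref{sec:explore}). It plays the role of the tiers, but only in the analysis.

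\paragraph{What Is No Longer Needed:} The proof has no ignorable states, tiers, phantom actions, or datasets of varying size. It also does without rounding of value estimates, pessimistic backward induction on truncated MDPs, and the final boosting of $\rho$ and $\delta$. What remains is one $Q$-learning analysis and one use of the exponential mechanism, and we give both in full.

\subsection{Further Related Work}

\paragraph{Replicability in RL} The closest work is \cite{HLYY25}, whose proof is the only earlier one we know. We keep two of its ideas. One is to average the output of a non-replicable explorer, there a set of under-explored states. The other is to apply correlated sampling to a product of exponential mechanisms \cite{MT07}, extending \cite{GKM21}. Our Section~\ref{sec:voting} is essentially the constant-accuracy, equal-sample case of their Proposition 3.6. The new step is to average \emph{sets of surviving actions}, and to show that these averages already determine a good policy. Banihashem et al.\ \cite{BBEGH26} rederive the multi-instance best-arm step of \cite{HLYY25} from a general composition theorem, but that step does not involve exploration. Zhang et al.\ \cite{ZCPVYW25} choose among near-optimal actions to obtain list replicability, a different guarantee, and they too identify unreachable states. Noisy aggregation of independent runs is familiar from differential privacy \cite{NRS07}.

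\paragraph{Exploration and Action Elimination} Our learner is assembled from known parts. Its step size, and the arguments behind Lemmas~\ref{lem:avg}, \ref{lem:conc} and~\ref{lem:sum}, come from Jin et al.\ \cite{JABJ18}. It is a variant of \textsc{UCBZero} \cite{ZMS20}, in which a zero-reward table drives exploration and bounds the error of a second table trained on the same data. Exploring greedily on an error bound also appears in \cite{KMDJLV21}. Lemma~\ref{lem:radii}(b) is the counterpart of the reachability bound \cite[Lemma 5.6]{HLYY25}. For action elimination by confidence intervals, see \cite{EMM06}, and see \cite{XMD21} for its use in episodic $Q$-learning.

\subsection{Open Questions}

Can $\tilde O(S^2A)$ samples be achieved in polynomial time? Our learner is efficient, so it would suffice to run the election of Section~\ref{sec:voting} efficiently on $\tilde O(d/\rho^2)$ ballots. We have not tried to optimize the power of $H$. Nor do we address the factor of $A$ between Theorem~\ref{thm:main} and the episodic lower bound of \cite{HLYY25}.

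\section{Preliminaries}\label{sec:prelims}

\paragraph{Markov Decision Processes} For $f:\states\to\mathbb R$, write $P_hf(s,a)=\E_{s'\sim\p_h(s,a)}[f(s')]$. Every function with step index $H+1$ is zero. The optimal values lie in $[0,H]$ and satisfy the Bellman equations $Q^*_h=\bar r_h+P_hV^*_{h+1}$ and $V^*_h(s)=\max_aQ^*_h(s,a)$. The \emph{gap} of an action is $\Delta_h(s,a)=V^*_h(s)-Q^*_h(s,a)$. Let $\E_\pi$ denote expectation over an episode played with $\pi$. Summing $\Delta_h=V_h^*-P_hV^*_{h+1}-\bar r_h$ along this episode gives the performance difference identity \cite{KL02}:
\begin{equation}\label{eq:pd}
\max_{\pi'}V(\pi')-V(\pi)=\E_\pi[V_1^*(x_1)]-V(\pi)=\sum_{h=1}^H\E_\pi\big[\Delta_h(x_h,\pi_h(x_h))\big].
\end{equation}

\paragraph{Standard Inequalities} We use the following facts; see, e.g., \cite{BLM13}.
\begin{itemize}
\item \emph{Hoeffding's lemma:} if $|X|\le c$, then $\ln\E[e^X]-\E[X]\le c^2/2$.
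\item \emph{Hoeffding's inequality:} the average of $m$ i.i.d.\ variables in $[0,1]$ is more than $\gamma$ from its mean with probability at most $2e^{-2m\gamma^2}$.
\item \emph{Azuma's inequality:} martingale differences with $|D_i|\le c_i$ satisfy $\Pr[|\sum_iD_i|>b]\le2\exp(-b^2/(2\sum_ic_i^2))$.
\item \emph{Pinsker's inequality:} $2\dtv(q,q')^2\le\KL(q\|q')$. For product distributions, the right side is the sum of the divergences of the factors.
\end{itemize}

\paragraph{Correlated Sampling} The next lemma is classical \cite{Bro97,KT02,Hol07}. We include the proof by exponential clocks (see, e.g., \cite{AS19}). Running times count real operations and random draws at unit cost.

\begin{lemma}[Correlated Sampling]\label{lem:cs}
Let $\Omega$ be finite and let $(T_x)_{x\in\Omega}$ be independent exponential variables of mean $1$. For a distribution $q$ of full support on $\Omega$, let $\CS(q)$ be the $x$ minimizing $T_x/q(x)$. Then $\CS(q)$ has law $q$, and any two such distributions satisfy
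\[
\Pr[\CS(q)\ne\CS(q')]\le2\dtv(q,q').
\]
\end{lemma}
\begin{proof}
Fix $x$ and positive numbers $(c_y)_{y\in\Omega}$ with $c_x=1$. Conditioning on $T_x$ gives
\[
\Pr[T_y>c_yT_x\text{ for all }y\ne x]=\int_0^\infty e^{-t\sum_yc_y}\,dt=\frac1{\sum_yc_y}.
\]
Taking $c_y=q(y)/q(x)$ proves the first claim. Now let $\tau=\dtv(q,q')$ and take $c_y=\max\{q(y)/q(x),\,q'(y)/q'(x)\}$. Since $\sum_y\max\{q(y),q'(y)\}=1+\tau$, both outputs equal $x$ with probability at least $\min\{q(x),q'(x)\}/(1+\tau)$. The sum over $x$ is $(1-\tau)/(1+\tau)\ge1-2\tau$.
\end{proof}

\section{Replicable Approval Voting}\label{sec:voting}

Consider $d$ elections, each with candidate set $\actions$. A \emph{ballot} is a random tuple $(C_1,\dots,C_d)$ of subsets of $\actions$, which may depend on one another arbitrarily. The \emph{approval rate} of $a$ in election $j$ is $\mu_j(a)=\Pr[a\in C_j]$. The parameter $B$ below only trades samples for time, and a reader interested in sample complexity alone may take $B=1$.

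\begin{proposition}[Replicable Elections]\label{prop:elect}
For any $B\in[d]$, the algorithm \Elect{} is $\rho$-replicable and uses $m=O\big(Bd\rho^{-2}\log^3\frac{dA}{\rho\delta}\big)$ i.i.d.\ ballots. If every election has a candidate with approval rate at least $3/4$, then with probability at least $1-\delta$ every winner has approval rate at least $1/2$. The running time is $\mathrm{poly}(m,A)\cdot A^{\lceil d/B\rceil}$.
\end{proposition}

\begin{algorithm}[H]
\caption{\Elect}
\textbf{Parameters:} $\lambda=\ln\frac{8dA}{\rho\delta}$, \ $\eta=8\lambda$, \ $\gamma=\rho/(4\eta\sqrt{Bd})$, \ $m=\lceil\lambda/(2\gamma^2)\rceil$.
\begin{enumerate}
\item Draw $m$ ballots. Let $\hat\mu_j(a)$ be the fraction that approve $a$ in election $j$.
\item Let $q_j$ be the distribution on $\actions$ with $q_j(a)\propto\exp(\eta\hat\mu_j(a))$.
\item Split $[d]$ into $B$ fixed blocks of size at most $\lceil d/B\rceil$. For each block $J$, output the winners $(a_j)_{j\in J}=\CS\big(\bigotimes_{j\in J}q_j\big)$, taking the clocks from the shared randomness.
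\end{enumerate}
\end{algorithm}

\begin{proof}
The ballot count and running time are immediate. Call a run \emph{accurate} if $|\hat\mu_j(a)-\mu_j(a)|\le\gamma$ for all $j$ and $a$. By Hoeffding's inequality, a run is inaccurate with probability at most $2dAe^{-\lambda}=\rho\delta/4$.

\paragraph{Correctness} Fix the ballots of an accurate run, and note that $\gamma\le1/16$. Each election $j$ has a candidate with $\hat\mu_j\ge11/16$. If $\mu_j(a)<1/2$, then $\hat\mu_j(a)<9/16$, so $q_j(a)\le e^{-\eta/8}=e^{-\lambda}$. The total failure probability is thus at most $\rho\delta/4+dAe^{-\lambda}\le\delta$.

\paragraph{Replicability} Fix the ballots of two accurate runs, and mark the second run with primes. For an election $j$, let $X(a)=\eta(\hat\mu'_j(a)-\hat\mu_j(a))$. Then $|X|\le2\eta\gamma$ and $q'_j(a)=q_j(a)e^{X(a)}/\E_{q_j}[e^X]$. By Hoeffding's lemma,
\[
\KL(q_j\|q'_j)=\ln\E_{q_j}[e^X]-\E_{q_j}[X]\le2\eta^2\gamma^2.
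\]
By Pinsker's inequality, the two product distributions on a block $J$ are within total variation distance $\eta\gamma\sqrt{|J|}$. By Lemma~\ref{lem:cs} and Cauchy--Schwarz, the outputs differ with probability at most
\[
\sum_J2\eta\gamma\sqrt{|J|}\le2\eta\gamma\sqrt{Bd}=\rho/2.
\]
The chance that either run is inaccurate adds at most $\rho/2$.
\end{proof}

\section{Ballots from Non-replicable Exploration}\label{sec:explore}

We hold one election for each pair $(h,s)$. A ballot is now a family of sets $C_h(s)\subseteq\actions$, with approval rates $\mu_h(s,a)=\Pr[a\in C_h(s)]$. This section makes no use of replicability.

\begin{proposition}[Popular Actions Make a Good Policy]\label{prop:ballot}
Suppose $K\ge2^{14}SAH^7L/\eps^2$, where $L=\ln(16SAHK)$. On every MDP, the approval rates of \Ballot{} run for $K$ episodes satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta_h(s,a)=0$, then $\mu_h(s,a)\ge3/4$.
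\item Every policy $\pi$ with $\mu_h(s,\pi_h(s))\ge1/2$ for all $h$ and $s$ is $\eps$-optimal.
\end{enumerate}
\end{proposition}

For each triple $(h,s,a)$ the learner stores a visit count $N_h(s,a)$, an estimate $Q_h(s,a)$ of $Q_h^*(s,a)$, and a bound $Z_h(s,a)$ on the error that this estimate inherits from step $h+1$. For $t\ge0$, define the step size and the allowance for sampling error by
\[
\alpha_t=\frac{H+1}{H+t},\qquad b_t=H\sqrt{2L\alpha_t}.
\]
At any moment, the tables determine a value $V$, an error bound $W$, and a \emph{radius} $U$:
\begin{gather*}
V_h(s)=\max_aQ_h(s,a),\qquad W_h(s,a)=Z_h(s,a)+b_{N_h(s,a)},\\
U_h(s)=\min\big\{H,\ \max_aW_h(s,a)\big\}.
\end{gather*}
A superscript $k$ denotes the value at the start of episode $k$, and $x_h^k$ is the state at step $h$ of that episode.

\begin{algorithm}[H]
\caption{\Ballot}
\begin{enumerate}
\item Set all entries of $N$, $Q$ and $Z$ to zero.
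\item For each episode $k\in[K]$ and step $h\in[H]$, with $s=x_h^k$:
\begin{enumerate}
\item Play the first action $a$ that maximizes $W_h(s,a)$. Observe the reward $r$ and next state $s'$.
\item Increase $N_h(s,a)$ by one, call the new count $t$, and update
\begin{align*}
Q_h(s,a)&\gets(1-\alpha_t)\,Q_h(s,a)+\alpha_t\,(r+V_{h+1}(s')),\\
Z_h(s,a)&\gets(1-\alpha_t)\,Z_h(s,a)+\alpha_t\,U_{h+1}(s').
\end{align*}
\end{enumerate}
\item For all $h$ and $s$, output $C_h(s)=\{a:\ V_h^k(s)-Q_h^k(s,a)\le2U_h^k(s)\text{ for every }k\in[K]\}$.
\end{enumerate}
\end{algorithm}

Both updates are convex combinations, so $0\le Q_h\le H-h+1$ and $0\le U_h\le H$ at all times.

\subsection{Confidence Radii}

We first record the two properties of the step size that we need.

\begin{lemma}[Running Averages]\label{lem:avg}
Let $y_1,y_2,\ldots\ge0$, let $z_0=0$, and let $z_t=(1-\alpha_t)z_{t-1}+\alpha_ty_t$.
\begin{enumerate}[label=(\alph*)]
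\item For $t\ge1$ we have $z_t=\sum_{i=1}^tw_{t,i}\,y_i$, where the weights $w_{t,i}$ depend only on $H,t,i$, lie in $[0,\alpha_t]$, and sum to $1$.
\item For every $n$ we have $\sum_{t=1}^nz_{t-1}\le(1+1/H)\sum_{t=1}^ny_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction, since $\alpha_1=1$ and $(1-\alpha_t)\alpha_{t-1}=\frac{t-1}{H+t-1}\alpha_t\le\alpha_t$. For (b), rewrite the recursion as
\[
(H+1)y_t-Hz_{t-1}=(H+t)z_t-(H+t-1)z_{t-1}.
\]
Summed over $t\le n$, the right side telescopes to $(H+n)z_n\ge0$.
\end{proof}

Fix a triple $(h,s,a)$. Say that its $i$-th visit occurs in episode $k_i$ and yields reward $r_i$ and next state $s_i$. Within an episode, step $h$ is updated before step $h+1$. Hence, if $N_h^k(s,a)=t\ge1$, Lemma~\ref{lem:avg}(a) gives
\begin{equation}\label{eq:unroll}
Q_h^k(s,a)=\sum_{i=1}^tw_{t,i}\big(r_i+V_{h+1}^{k_i}(s_i)\big),\qquad
W_h^k(s,a)=b_t+\sum_{i=1}^tw_{t,i}\,U_{h+1}^{k_i}(s_i).
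\end{equation}
Let $\event$ be the event that, for every $t\in[K]$ and every triple visited at least $t$ times,
\begin{align}
\Big|\sum_{i=1}^tw_{t,i}\big(r_i+V^*_{h+1}(s_i)-Q_h^*(s,a)\big)\Big|&\le b_t,\label{eq:concQ}\\
\Big|\sum_{i=1}^tw_{t,i}\big(U^{k_i}_{h+1}(s_i)-P_hU^{k_i}_{h+1}(s,a)\big)\Big|&\le b_t.\label{eq:concU}
\end{align}

\begin{lemma}[Concentration]\label{lem:conc}
$\Pr[\event]\ge3/4$.
\end{lemma}
\begin{proof}
Fix the triple, $t$, and one of the two sums. Let $\mathcal F_i$ be the history up to the moment just before $(r_i,s_i)$ is drawn. If there is no $i$-th visit, let $\mathcal F_i$ be the whole run and set the $i$-th summand to zero. The function $U_{h+1}^{k_i}$ is determined by $\mathcal F_i$, and $(r_i,s_i)$ is a fresh sample. So the $i$-th summand has mean zero given $\mathcal F_i$. It is determined by $\mathcal F_{i+1}$ and has absolute value at most $Hw_{t,i}$.

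Lemma~\ref{lem:avg}(a) gives $\sum_iw_{t,i}^2\le\alpha_t$. By Azuma's inequality, the bound fails with probability at most $2\exp(-b_t^2/(2H^2\alpha_t))=2e^{-L}$. There are $2SAHK$ sums, and $4SAHKe^{-L}=1/4$.
\end{proof}

Let $u_h(s)=\min_{k\in[K]}U_h^k(s)$ be the smallest radius that $(h,s)$ attains. The next lemma shows that the radii are valid, and that no action increases $u$ in expectation.

\begin{lemma}[Properties of the Radii]\label{lem:radii}
On the event $\event$, for all $h,s,a$ and all $k\in[K]$:
\begin{enumerate}[label=(\alph*)]
\item $|Q_h^k(s,a)-Q_h^*(s,a)|\le U_h^k(s)$ and $|V_h^k(s)-V_h^*(s)|\le U_h^k(s)$;
\item $P_hu_{h+1}(s,a)\le u_h(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
To bound a number in $[0,H]$ by $U_h^k(s)$, it suffices to bound it by $W_h^k(s,a)$. This is automatic if $t=N_h^k(s,a)$ is zero, because $b_0\ge H$. In both parts we may therefore assume $t\ge1$.

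For (a), induct downward on $h$, for all $k$ at once. The bound on $V$ is trivial at step $H+1$. By \eqref{eq:unroll}, \eqref{eq:concQ} and the induction hypothesis,
\[
|Q_h^k(s,a)-Q_h^*(s,a)|\le b_t+\sum_{i=1}^tw_{t,i}\,\big|V^{k_i}_{h+1}(s_i)-V^*_{h+1}(s_i)\big|\le W_h^k(s,a).
\]
This proves the bound on $Q$ for every action, and the bound on $V$ follows by taking maxima.

For (b), use $u_{h+1}\le U_{h+1}^{k_i}$, followed by \eqref{eq:concU} and \eqref{eq:unroll}:
\[
P_hu_{h+1}(s,a)\le\sum_{i=1}^tw_{t,i}\,P_hU^{k_i}_{h+1}(s,a)\le W_h^k(s,a).
\]
Thus $P_hu_{h+1}(s,a)\le U_h^k(s)$ for every $k$. Now minimize over $k$.
\end{proof}

The greedy choice of actions is used only in the following lemma.

\begin{lemma}[The Initial Radius Is Small]\label{lem:sum}
In every run, $\frac1K\sum_{k=1}^KU_1^k(x_1^k)\le8\sqrt{SAH^5L/K}$.
\end{lemma}
\begin{proof}
Let $R_h=\sum_kU_h^k(x_h^k)$, so that $R_{H+1}=0$. Consider a triple $(h,s,a)$ visited $n$ times in all. At its $t$-th visit, $a$ maximizes $W_h(s,\cdot)$. Hence $U_h^{k_t}(s)\le z_{t-1}+b_{t-1}$, where $z$ is the running average of $y_i=U_{h+1}^{k_i}(s_i)$. Also $b_{t-1}\le2\sqrt{H^3L/t}$, since $\alpha_{t-1}\le2H/t$. By Lemma~\ref{lem:avg}(b),
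\[
\sum_{t=1}^nU_h^{k_t}(s)\le\Big(1+\frac1H\Big)\sum_{t=1}^nU_{h+1}^{k_t}(s_t)+4\sqrt{H^3Ln}.
\]
Sum over the $SA$ pairs $(s,a)$, whose visit counts at step $h$ total $K$. Cauchy--Schwarz gives
\[
R_h\le(1+1/H)\,R_{h+1}+4\sqrt{SAH^3LK}.
\]
Since $\sum_{j=0}^{H-1}(1+1/H)^j\le(e-1)H\le2H$, we conclude that $R_1\le8\sqrt{SAH^5LK}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ballot}: From Radii to Approval Rates}

\begin{proof}
On $\event$, Lemma~\ref{lem:radii}(a) shows that $V_h^k(s)-Q_h^k(s,a)$ is within $2U_h^k(s)$ of $\Delta_h(s,a)$ for every $k$. So on $\event$ every action of gap zero is approved, and (i) follows from Lemma~\ref{lem:conc}. The same estimate shows that
\begin{equation}\label{eq:survive}
\text{on $\event$, every $a\in C_h(s)$ satisfies }\Delta_h(s,a)\le4u_h(s).
\end{equation}

For (ii), define the expected radius $\bar u_h(s)=\E[u_h(s)\mathbf 1_\event]$, where the expectation is over a run of \Ballot. If $\mu_h(s,a)\ge1/2$, then with probability at least $1/4$ both $\event$ and $a\in C_h(s)$ hold. The gap is not random, so \eqref{eq:survive} gives $\bar u_h(s)\ge\Delta_h(s,a)/16$.

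Next, multiply Lemma~\ref{lem:radii}(b) by $\mathbf 1_\event$ and take expectations. This gives $P_h\bar u_{h+1}(s,a)\le\bar u_h(s)$ for all $h,s,a$, so $\E_\pi[\bar u_h(x_h)]$ is nonincreasing in $h$ for every policy $\pi$. For $\pi$ as in (ii), identity \eqref{eq:pd} now yields
\[
\max_{\pi'}V(\pi')-V(\pi)\le16\sum_{h=1}^H\E_\pi[\bar u_h(x_h)]\le16H\,\E_{x\sim\p_0}[\bar u_1(x)].
\]
Finally, $u_1\mathbf 1_\event\le U_1^k$, and the state $x_1^k\sim\p_0$ is independent of $U_1^k$. Hence $\E_{x\sim\p_0}[\bar u_1(x)]\le\E[U_1^k(x_1^k)]$ for every $k$. Averaging over $k$ and applying Lemma~\ref{lem:sum}, we find that $\pi$ is suboptimal by at most $128\sqrt{SAH^7L/K}\le\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Electing a Policy}

\begin{theorem}[Formal Version of Theorem~\ref{thm:main}]\label{thm:formal}
For every $B\in[SH]$, episodic $\rho$-replicable $(\eps,\delta)$-PAC policy estimation is possible with
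\[
n=O\left(B\cdot\frac{S^2AH^9}{\rho^2\eps^2}\cdot\log^3\frac{SAH}{\rho\delta}\cdot\log\frac{SAH^2}{\eps}\right)
\]
samples, in time $\mathrm{poly}(n)\cdot A^{\lceil SH/B\rceil}$.
\end{theorem}

\begin{proof}
Let $K=O\big(SAH^7\eps^{-2}\log(SAH^2/\eps)\big)$ be the least positive integer allowed by Proposition~\ref{prop:ballot}. Run \Elect{} on the $d=SH$ elections indexed by $(h,s)$, producing each ballot by running \Ballot{} on $K$ fresh episodes. Let $\pi_h(s)$ be the winner of election $(h,s)$, and output $\pi$.

\Ballot{} uses no internal randomness. The ballots of two runs are therefore i.i.d.\ and independent of the shared clocks, so $\pi$ is $\rho$-replicable by Proposition~\ref{prop:elect}.

Every pair $(h,s)$ has an action of gap zero, and its approval rate is at least $3/4$ by Proposition~\ref{prop:ballot}(i). By Proposition~\ref{prop:elect}, with probability at least $1-\delta$ all winners have approval rate at least $1/2$. In that case $\pi$ is $\eps$-optimal by Proposition~\ref{prop:ballot}(ii).

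The algorithm observes $mKH$ samples, which is the stated bound. \Ballot{} takes polynomial time, so the running time follows from Proposition~\ref{prop:elect}.
\end{proof}

Taking $B=\min\{SH,\lceil\log_2A\rceil\}$ gives $A^{\lceil SH/B\rceil}\le A\cdot2^{SH}$, which proves Theorem~\ref{thm:main}. Taking $B=SH$ gives a polynomial-time estimator with $\tilde O\big(S^3AH^{10}\rho^{-2}\eps^{-2}\log^3(1/\delta)\big)$ samples.

\end{document}
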